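# Sharp Thresholds for Correcting Label Bias with Dataweights

Claude

*Autonomous unpublished manuscript*

## Abstract

A small clean target set can be used to decide which examples of a large, biased source set to train on. Driss et al. (2026) proved, in an overparameterized linear model, that this form of dataweighting attains vanishing risk from four target examples while fine-tuning does not. Their theorem requires the dimension to grow at an unspecified rate. We determine the rate. With $n$ source examples, dimension $d$, and $2\le n'=o(n/\log n)$ target examples, the risk of dataweighting vanishes **if and only if** $n'd/n^2\to\infty$. For $d=o(n\log n)$ there is a second threshold, at $n'=\tau_* n/\log n$ with an explicit constant $\tau_*$. It extends the separation from fine-tuning to $d=O(n)$. Below both thresholds, the optimized subset is asymptotically no better than a random one, and we compute its risk exactly. The main tool is a hitting estimate for Gaussian projections of arbitrary separated sets.

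## 1 Introduction

Cheap labels, such as those written by another model, tend to have systematic errors that do not average out. *Dataweighting* addresses this by choosing the weights of the training examples so that the trained model does well on a few trusted examples [RZYU18, EIC+25, DFA+26].

Driss et al. [DFA+26] support this approach with a bias-correction theorem (their Informal Theorem 4.1 and Theorem G.1). In their model, half of the source labels are biased, and an oracle picks the fixed-size source subset whose fit has the least target loss. For each fixed $n'\ge4$, they show that there is some dimension function $d(n)$ along which the oracle's risk tends to zero, while the risk of fine-tuning stays positive.

Their proof sends $d\to\infty$ before $n\to\infty$. In that limit the predictions depend on two coefficients, so searching over exponentially many subsets cannot overfit the target set. In finite dimension it can. This raises the question:

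> *How large must the dimension and the target set be for dataweighting to remove label bias?*

**Contributions.** We answer this question for the same model and the same oracle.

1. **A necessary and sufficient condition.** For every fixed $n'\ge2$, bias correction holds exactly when $d/n^2\to\infty$. More generally, for $n'=o(n/\log n)$ the condition is $n'd/n^2\to\infty$.
2. **Bias correction in proportional dimension.** For $d=o(n\log n)$, we find the required number of target examples, including the leading constant. It is sublinear in $n$. Fine-tuning fails whenever $d=O(n)$.
3. **The exact risk below the thresholds.** There the oracle removes none of the bias, and its comparison with fine-tuning can reverse.
4. **The risk in the critical window.** If $n'=o(n/\log n)$ and $n'd/n^2\to\kappa$, the risk is of order $(1+\kappa)^{-2}$, up to logarithmic factors in $\kappa$.

Section 3 explains these results, Section 4 compares them with earlier work, and Appendix A contains the formal statements and proofs.

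## 2 Problem statement

We use the bias-correction model of [DFA+26]. Fix $\alpha\in(0,\frac12)$ and $\lambda,\delta>0$. Inputs in both domains have dimension $d=D+2$ and take the form
$$x=\big(g,\sqrt{\lambda/D}\,h\big),\qquad g\sim\mathcal N(0,I_2),\quad h\sim\mathcal N(0,I_D),$$
with $g$ and $h$ independent. Target and source labels are, respectively,
$$f^*(x)=g_1,\qquad \widehat f(x)=g_1+\delta\operatorname{sign}(g_2)\mathbf 1\{h_1>0\}.$$
There are $n$ source examples and $n'\ge2$ target examples, all independent, and $d>n+n'$. A source example is *clean* if $h_1\le0$ and *corrupted* otherwise. The risk of $\beta\in\mathbb R^d$ is $\mathbb E(x^\top\beta-f^*(x))^2$.

Let $k=\lfloor\alpha n\rfloor$. **Dataweighting** fits the minimum-norm interpolator to every $k$-subset of the source data and returns a fit with the least squared loss on the target set. We write $\mathcal R_{\rm DW}$ for its expected risk.

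The two **fine-tuning** baselines start from the minimum-norm interpolator of either all source data or a random $k$-subset. They then make the smallest parameter change that interpolates the target set. We write $\mathcal R_{\rm FT}$ for the smaller of their expected risks.

## 3 When dataweighting corrects bias

**Setting and intuition.** Let $\operatorname{Ent}(x)=-x\log x-(1-x)\log(1-x)$, and define
$$I_{\rm all}=\operatorname{Ent}(\alpha),\qquad I_{\rm cl}=\tfrac12\operatorname{Ent}(2\alpha),\qquad \tau_*=I_{\rm all}-I_{\rm cl}>0.$$
There are about $e^{I_{\rm all}n}$ subsets, of which about $e^{I_{\rm cl}n}$ are clean.

Through the nuisance features $h$, each corrupted example moves a target prediction by about $1/\sqrt d$. A well-chosen subset aligns these movements, for a total of order $n/\sqrt d$. Label bias produces a target residual vector of norm about $\sqrt{n'}$. The oracle can therefore hide the bias when $n'd\ll n^2$. The harder step is to show that the *exact* minimizer does so, since clean subsets also have vanishing target loss.

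**Correcting bias with few target examples.** The first result strengthens the theorem of [DFA+26] to an equivalence.

**Informal Theorem 3.1.** *If $2\le n'=o(n/\log n)$, then*
$$\mathcal R_{\rm DW}\to0\quad\Longleftrightarrow\quad n'd/n^2\to\infty .$$
*If $n'\geq 2$ is fixed and $d/n^2\to\infty$, then also $\liminf\mathcal R_{\rm FT}\ge\frac{\delta^2}{2\pi}\big(\frac{\lambda}{\lambda+n'}\big)^2$.*

**Correcting bias in low dimension.** When $d$ is proportional to $n$, the condition $n'd/n^2\to\infty$ cannot hold. A different mechanism then makes dataweighting succeed.

**Informal Theorem 3.2.** *Let $d=o(n\log n)$ and $n'\log n/n\to\tau$. If $\tau>\tau_*$, then $\mathcal R_{\rm DW}\to0$. If $\tau<\tau_*$, then $\liminf\mathcal R_{\rm DW}\ge\delta^2/(2\pi)$. If $d=O(n)$, then $\liminf\mathcal R_{\rm FT}>0$ for every $\tau$.*

In this regime, the best biased subset has root-mean-square target error about $e^{-I_{\rm all}n/n'}$. Clean subsets are fewer, but their errors are smaller by a factor of $n$, so the best one attains about $n^{-1}e^{-I_{\rm cl}n/n'}$. The two quantities cross at $\tau_*$.

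**Overfitting the target set.** Below both thresholds, the selected subset looks like a random one.

**Informal Theorem 3.3.** *If $n'd/n^2\to0$ and $\limsup n'\log n/n<\tau_*$, then asymptotically half of the selected labels are wrong, and*
$$\mathcal R_{\rm DW}=\frac{\delta^2}{2\pi}+\delta^2\Big(\frac12-\frac1{2\pi}\Big)\frac{k}{D-k}+o(1).$$
*If in addition $d/n\to\infty$ and $n'\to\infty$, the risk of fine-tuning tends to zero in probability.*

**Scope.** Like those of [DFA+26], our results concern the exact oracle in this model, not metagradient descent. We do not treat $n'=1$ or the boundary case $\tau=\tau_*$. When $d\asymp n\log n$, we show that the required target size has order $n/\log n$, but we do not identify the constant.

## 4 Related work

**Dataweighting theory.** The closest work is [DFA+26]. The model, the oracle, the clean comparator subset, and the infinite-dimensional fine-tuning formula all come from that paper. It gives no explicit dimension for bias correction and no converse to that theorem. The ridge-like effect of many weak features is familiar from benign overfitting [BLLT20].

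**Overfitting a validation set.** Lorraine et al. [LVD20] show experimentally that many hyperparameters can overfit a small validation set. Blum and Hardt [BH15] overfit a holdout by accumulating chance correlations, which is the effect behind our scale $n/\sqrt d$. Inane et al. [IHDM26] prove worst-case lower bounds on the validation size needed for data selection. We study one fixed distribution and locate the thresholds for the exact minimizer.

**Subset selection and balancing.** A teacher who knows the true parameter can select unusually accurate subsamples [MNR+18, BB26]. Our oracle sees only the target sample. Errors of the form $e^{-cn/n'}$ are known for signed sums of independent random vectors [KKLO86, TMR20]. Our fits depend nonlinearly on the subset, so we prove an estimate that uses only pairwise separation.

**Adding one constraint at a time.** That estimate follows the add-one-constraint strategy developed for perceptron models [Tal11, Xu21, NS23], including the use of Sudakov's inequality. Our slabs can be exponentially thin. We handle them with a Hermite truncation and a subharmonicity argument, in the spirit of sublevel-set bounds for analytic functions [NSV03].

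## References

- [BB26] D. Barak-Pelleg, D. Berend. Power and limits of subset selection in statistical estimation. arXiv:2607.03391.
- [BH15] A. Blum, M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. ICML, 2015.
- [BLLT20] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. PNAS, 2020.
- [DFA+26] H. Driss, E. Frick, A. Angelopoulos, C.-J. Hsieh, Y. Huh, T. Zrnic, A. Ilyas. High-value training data from noisy, diverse sources. arXiv:2610.30421.
- [EIC+25] L. Engstrom et al. Optimizing ML training with metagradient descent. Preprint, 2025.
- [IHDM26] A. M. Inane, M. Haghifam, G. K. Dziugaite, I. Mitliagkas. Towards faithful data selection: statistical limits and scalable algorithms. arXiv:2610.30442.
- [KKLO86] N. Karmarkar, R. Karp, G. Lueker, A. Odlyzko. Probabilistic analysis of optimum partitioning. J. Appl. Probab., 1986.
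- [LVD20] J. Lorraine, P. Vicol, D. Duvenaud. Optimizing millions of hyperparameters by implicit differentiation. AISTATS, 2020.
- [MNR+18] Y. Ma, R. Nowak, P. Rigollet, X. Zhang, X. Zhu. Teacher improves learning by selecting a training subset. AISTATS, 2018.
- [NS23] S. Nakajima, N. Sun. Sharp threshold sequence and universality for Ising perceptron models. SODA, 2023.
- [NSV03] F. Nazarov, M. Sodin, A. Volberg. Local dimension-free estimates for volumes of sublevel sets of analytic functions. Israel J. Math., 2003.
- [RZYU18] M. Ren, W. Zeng, B. Yang, R. Urtasun. Learning to reweight examples for robust deep learning. ICML, 2018.
- [Tal11] M. Talagrand. *Mean Field Models for Spin Glasses*. Springer, 2011.
- [TMR20] P. Turner, R. Meka, P. Rigollet. Balancing Gaussian vectors in high dimension. COLT, 2020.
- [Xu21] C. Xu. Sharp threshold for the Ising perceptron model. Ann. Probab., 2021.

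## A Formal results and proofs

### A.1 Shared notation and standard facts

Write $m=n'$, so that $D\ge\max(n,m)$. By passing to subsequences, we may assume that the limits
$$\kappa=\lim\frac{mD}{n^2},\qquad \tau=\lim\frac{m\log n}{n}$$
exist in $[0,\infty]$. "With high probability" (w.h.p.) means with probability tending to one. Constants $c,C>0$ may depend on $\alpha,\lambda,\delta$ and may change from line to line. Put
$$b=\delta/\sqrt{2\pi},\qquad \sigma^2=\delta^2/2-b^2.$$

**The fits.** Let $G,H$ have the source vectors $g_i,h_i$ as rows, and let $V,H'$ be their target counterparts. Set $r_i=\operatorname{sign}(g_{i2})\mathbf 1\{h_{i1}>0\}$, so the source labels are $y=Ge_1+\delta r$. For a subset $S$, let $j_S$ count its corrupted examples, and let $(\theta_S,v_S)\in\mathbb R^2\times\mathbb R^D$ be its fit. Define
$$u_S=\theta_S-e_1,\qquad \nu_S=\sqrt{\lambda/D}\,v_S,\qquad \rho_S=\delta r_S-G_Su_S,\qquad W_S=H_SH_S^\top/D.$$
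Minimizing the norm first over $v$ shows that $\theta_S$ minimizes
$$(y_S-G_S\theta)^\top W_S^{-1}(y_S-G_S\theta)+\lambda\|\theta\|^2.\tag{1}$$
It also gives $\nu_S=H_S^\top W_S^{-1}\rho_S/D$. Consequently,
$$H_S\nu_S=\rho_S,\qquad \|\nu_S\|^2=\rho_S^\top W_S^{-1}\rho_S/D,\qquad \lambda\theta_S=G_S^\top W_S^{-1}\rho_S,\tag{2}$$
$$u_S=(G_S^\top W_S^{-1}G_S+\lambda I)^{-1}(\delta G_S^\top W_S^{-1}r_S-\lambda e_1).\tag{3}$$
Almost surely $\nu_S\ne0$, since otherwise (2) forces $y_S=0$.

The risk and the root-mean-square target error are
$$R_S=\|u_S\|^2+\|\nu_S\|^2,\qquad L_S=\|Vu_S+H'\nu_S\|/\sqrt m.$$
Given the source data, $mL_S^2/R_S\sim\chi^2_m$. We let $\widehat S$ be any minimizer of $L_S$ over $k$-subsets.

**Standard facts.** Besides the usual concentration inequalities, we use the following.

- **(F1)** For $N\ge M$, the singular values of an $N\times M$ standard Gaussian matrix lie within $\sqrt M+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$. Since $V$ has rank two almost surely, it follows that $\sqrt m/\sigma_{\min}(V)$ is tight over $m\ge2$.
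- **(F2)** $\mathbb P(\chi_N^2\le x^2N)\le(\sqrt e\,x)^N$ for $x>0$.
- **(F3)** If $A$ is $M\times N$ standard Gaussian, $M\le N$, and $x\neq0$ is fixed, then $\|x\|^2/(x^\top(AA^\top)^{-1}x)\sim\chi^2_{N-M+1}$.
- **(F4)** Let $\mathsf h_l$ be the orthonormal Hermite polynomials and $\varphi$ the standard normal density. Then $|\mathsf h_l|\varphi\le1/2$ (Cramér's inequality). For unit vectors $w,w'$ and standard Gaussian $\gamma$, we have $\mathbb E[\mathsf h_l(\langle\gamma,w\rangle)\mathsf h_{l'}(\langle\gamma,w'\rangle)]=\mathbf 1\{l=l'\}\langle w,w'\rangle^l$.
- **(F5)** If $M$ unit vectors $w_i$ have pairwise inner products at most $\zeta<1$, then $\mathbb P(\max_i\langle\gamma,w_i\rangle<c_\zeta\sqrt{\log M})\le M^{-c_\zeta}$ for some $c_\zeta>0$. This follows from Sudakov's inequality and Gaussian concentration.

### A.2 Controlling the source fits

The first lemma holds for all subsets simultaneously.

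**Lemma A.1 (Uniform bounds).** *Fix $\eta\in(0,1)$. Except with exponentially small probability, $\|G\|\le2\sqrt n$, $\|H\|\le3\sqrt D$, and*
$$\|\delta r_T-G_Tu\|\ge c_\eta\sqrt n\,\|u\|\quad\text{for all }u\in\mathbb R^2\text{ and }|T|\ge\eta n.\tag{4}$$
*Except with exponentially small probability, every $k$-subset satisfies*
$$\|u_S\|\le \frac{C\|\rho_S\|}{\sqrt n},\qquad \|\nu_S\|^2\asymp\frac{\|\rho_S\|^2}{D},\qquad c\Big(j_S+\frac1n\Big)\le\|\rho_S\|^2\le Cn,\tag{5}$$
*and every clean $k$-subset satisfies $\|\rho_S\|\le2\sqrt n\|u_S\|$ and $R_S\le C/n^2$. Finally, the variables $\max_{|S|=k}R_S$ are uniformly integrable for large $n$.*

*Proof.* The norm bounds follow from (F1).

A planar strip of half-width $\eta/12$ has Gaussian mass at most $\eta/12$. By the Vapnik–Chervonenkis inequality, except with exponentially small probability, every such strip contains at most $\eta n/6$ of the $g_i$. At least $\eta n/3$ indices of $T$ share one value of $r_i$. At least $\eta n/6$ of these then satisfy $|\delta r_i-g_i^\top u|\ge\eta\|u\|/12$. This proves (4).

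Next we show that $cI\preceq W_S\preceq9I$ for every $k$-subset. For each $S$, take an $\epsilon/3$-net of the unit sphere of $\mathbb R^S$ with at most $(7/\epsilon)^k$ points. By (F2) and $D\ge n$, the probability that some point $z$ of some net has $\|H_S^\top z\|\le2\epsilon\sqrt D$ is at most
$$2^n(7/\epsilon)^{n/2}(2\sqrt e\,\epsilon)^n\le e^{-n}$$
for a small constant $\epsilon$. Off this event, $\|H\|\le3\sqrt D$ gives $W_S\succeq\epsilon^2I$.

The first bound in (5) is (4) with $\eta=\alpha/2$, and the second follows from (2). Comparing (1) with its value at $\theta=e_1$ gives $\|\rho_S\|^2\le Cn$. Also,
$$\delta\sqrt{j_S}\le\|\rho_S\|+2\sqrt n\|u_S\|\le C\|\rho_S\|,\qquad 1\le\|\theta_S\|+\|u_S\|\le C\sqrt n\|\rho_S\|,$$
where the last step uses (2). This completes (5).

If $S$ is clean, then $\rho_S=-G_Su_S$. Since (4) with $T=S$ gives $G_S^\top G_S\succeq cnI$, equation (3) gives $\|u_S\|\le C/n$. Hence $R_S\le C/n^2$.

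For uniform integrability, compare (1) with its value at $\theta=0$. This gives, on the whole probability space,
$$R_S\le C(1+\|y\|^2\operatorname{tr}W_S^{-1}).$$
By (F3), each diagonal entry of $W_S^{-1}$ has law $D/\chi^2_{D-k+1}$. For $q=\lfloor n/8\rfloor$, its $q$th moment is $\prod_{i=1}^q D/(D-k+1-2i)\le4^q$. The maximum of these at most $n2^n$ entries therefore has bounded $L^q$ norm. By Cauchy–Schwarz, $\mathbb E\max_SR_S^2\le Cn^4$. Since (5) gives $\max_SR_S\le C$ outside an exponentially unlikely event, the claim follows. ∎

**Lemma A.2 (A typical subset).** *Fix $\epsilon>0$. Let $S$ be a deterministic subset of size $s$, with $\alpha n/2\le s\le D/2$. With probability at least $1-e^{-c_\epsilon n}$ for large $n$,*
$$\|u_S-be_2\|\le\epsilon,\qquad \Big|\|\nu_S\|^2-\frac{\sigma^2s}{D-s}\Big|\le\epsilon,\qquad \Big|\frac{j_S}{s}-\frac12\Big|\le\epsilon.\tag{6}$$

*Proof.* In this proof, $\approx$ means equality to any fixed accuracy, except with exponentially small probability.

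Let $z$ be the first column of $H_S$. The matrix $\widetilde W=W_S-zz^\top/D$ is independent of $F=[G_S,r_S,z]$. By (F3), polarization, and Bernstein's inequality,
$$\frac1sF^\top\widetilde W^{-1}F\approx\frac D{D-s}\,\Sigma,$$
where $\Sigma$ is the second-moment matrix of $(g_1,g_2,r,h_1)$. Its diagonal is $(1,1,\frac12,1)$, and its only nonzero off-diagonal entry is $\mathbb E[g_2r]=1/\sqrt{2\pi}$.

By the Sherman–Morrison formula, replacing $\widetilde W$ by $W_S$ changes the entry for columns $x,x'$ of $[G_S,r_S]$ by at most
$$\frac{|x^\top\widetilde W^{-1}z|\,|z^\top\widetilde W^{-1}x'|}{sD}\approx0.$$
Now (3) gives $u_S\approx be_2$. Since $\mathbb E(\delta r-bg_2)^2=\sigma^2$, equation (2) gives the second claim. The third is Hoeffding's inequality. ∎

The next lemma shows that substantially different subsets have different nuisance directions.

**Lemma A.3 (Separation).** *For every $\eta\in(0,1)$ and $K>0$ there is $\zeta<1$ such that the following holds w.h.p. Whenever $k$-subsets $S,S'$ satisfy $|S'\setminus S|\ge\eta n$ and $\|\rho_{S'}\|\le K\sqrt n\|u_{S'}\|$,*
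$$|\langle\nu_S,\nu_{S'}\rangle|\le\zeta\|\nu_S\|\|\nu_{S'}\|.$$

*Proof.* First consider the modified law in which $r$ is built from an independent copy of the signs of the $h_{i1}$. Under this law $H$ is independent of $(G,r)$. The true law is obtained by conditioning on an event of probability $2^{-n}$.

Fix $S,S'$ and let $T=S'\setminus S$. Under the modified law, given $(G,r,H_S)$, the vector $H_T\nu_S$ has a uniformly random direction in $\mathbb R^T$. The squared sine of its angle to a fixed three-dimensional subspace has law $\mathrm{Beta}(\frac{|T|-3}2,\frac32)$. This is at most $\epsilon^2$ with probability at most $n\epsilon^{|T|-3}$.

Choose $\epsilon$ so that $8^nn\epsilon^{\eta n-3}\to0$. Then under the true law, w.h.p. for all pairs, the angle between $H_T\nu_S$ and the column span of $[G_T,r_T]$ has sine at least $\epsilon$.

By (2), the vector $H_T\nu_{S'}=\delta r_T-G_Tu_{S'}$ lies in this span. Thus for every real $t$, using (4) and (5),
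$$3\sqrt D\,\|\nu_{S'}-t\nu_S\|\ge\epsilon\|H_T\nu_{S'}\|\ge\epsilon c_\eta\sqrt n\|u_{S'}\|\ge\frac{\epsilon c_\eta}{K}\|\rho_{S'}\|\ge c_{\eta,K}\sqrt D\,\|\nu_{S'}\|.$$
So the sine of the angle between $\nu_S$ and $\nu_{S'}$ is bounded below. ∎

### A.3 Hitting a small box with a Gaussian projection

A union bound shows that $N$ Gaussian points in $\mathbb R^m$ with identity covariance are unlikely to reach a given box of side much less than $N^{-1/m}$. The next theorem is a converse that assumes only separation. In this subsection, constants depend only on $\zeta$, and we may assume $\zeta\ge1/2$.

**Theorem A.4 (Hitting).** *Let $w_1,\dots,w_N\in\mathbb R^D$ be unit vectors with $|\langle w_i,w_j\rangle|\le\zeta<1$ for $i\ne j$. Let $a_i\in\mathbb R^m$ satisfy $\|a_i\|\le A$, and let $\Gamma$ be an $m\times D$ standard Gaussian matrix. For $0<x\le\log N$,*
$$\mathbb P\Big(\min_i\|a_i+\Gamma w_i\|_\infty>(e^x/N)^{1/m}\Big)\le \frac{C(m+A^2)}{x}.$$

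We first treat one row of $\Gamma$. For $J\ge1$, let $\ell(y)=\min\{J,\log^+(1/|y|)\}$. This function is $e^J$-Lipschitz.

**Lemma A.5 (One thin slab).** *Let $w_i$ be as above, let $a_i\in[-A,A]$, and let $\gamma\sim\mathcal N(0,I_D)$. Suppose $0<t\le1$ and $Nt\ge e^{2J}$. Then*
$$Y(\gamma)=\frac{\#\{i:|a_i+\langle\gamma,w_i\rangle|\le t\}}{Nt}\qquad\text{satisfies}\qquad\mathbb E\,\ell(Y)\le C(1+A^2).$$

*Proof.* **Step 1: approximation by a polynomial.** Let $f_i(x)=t^{-1}\mathbf 1\{|a_i+x|\le t\}$. Its squared Gaussian $L^2$ norm is at most $1/t$. By (F4), its Hermite coefficients satisfy $|\hat f_i(l)|\le1$. The degree-$l$ Hermite component $Y_l$ of $Y$ therefore satisfies
$$\|Y_l\|_2^2\le\zeta^l+N^{-2}\sum_i\hat f_i(l)^2.$$
Let $q=\lfloor2J/\log(1/\zeta)\rfloor$ and $P=\sum_{l\le q}Y_l$. Since $1/N\le e^{-2J}\le\zeta^q$ and $\zeta^{q+1}\le e^{-2J}$,
$$\|Y_l\|_2^2\le2\zeta^l\quad(l\le q),\qquad \|Y-P\|_2^2\le\frac{\zeta^{q+1}}{1-\zeta}+\frac1{Nt}\le Ce^{-2J}.\tag{7}$$

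**Step 2: comparison with a circular average.** Let $\gamma'$ be an independent copy of $\gamma$, and put $\gamma_\phi=\gamma\cos\phi+\gamma'\sin\phi$. Each $\gamma_\phi$ is standard Gaussian. Write
$$p(\phi)=P(\gamma_\phi)=\sum_{|j|\le q}c_je^{\mathrm ij\phi}.$$
Only the $Y_l$ with $l\ge|j|$ contribute to $c_j$, so (7) gives $\mathbb E|c_j|\le C\zeta^{|j|/2}$. Set
$$s=\tfrac18\log(1/\zeta),\qquad B=1+\sum_j|c_j|e^{2s|j|}.$$
Then $\mathbb EB\le C$, and $|p(z)|\le B$ whenever $|\operatorname{Im}z|\le2s$.

Suppose $c_0\neq0$. The function $U=\log(B/|p|)$ is nonnegative and superharmonic on this strip. Let $\overline U(y)$ be its average over one period of the line $\operatorname{Im}z=y$. By Jensen's formula, $\overline U$ is concave. Since $\overline U(2s)\ge0$, we get $\overline U(s)\ge\overline U(0)/2$.

Choose a real $\phi_0$ with $|p(\phi_0)|\ge|c_0|$. In the strip $|\operatorname{Im}z|<s$, harmonic measure from $\phi_0$ has density $[4s\cosh(\pi x/2s)]^{-1}$ at $\phi_0+x+\mathrm is$. This density is bounded below for $|x|\le\pi$. Superharmonicity and nonnegativity give $U(\phi_0)\ge c\,\overline U(s)$. Therefore
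$$\frac1{2\pi}\int_0^{2\pi}\log^+\frac1{|p(\phi)|}\,d\phi\le\overline U(0)\le C\log\frac B{|c_0|}.$$
Hence the average of $\ell(p(\phi))$ is at most $C(\log B+\ell(c_0))$. This also holds trivially when $c_0=0$. Taking expectations gives $\mathbb E\ell(P)\le C(1+\mathbb E\ell(c_0))$.

Let $\overline Y$ be the average of $Y(\gamma_\phi)$ over $\phi$. By (7), both $\mathbb E|Y-P|$ and $\mathbb E|\overline Y-c_0|$ are at most $Ce^{-J}$. The Lipschitz bound on $\ell$ yields
$$\mathbb E\ell(Y)\le C\big(1+\mathbb E\ell(\overline Y)\big).\tag{8}$$

**Step 3: bounding the circular average.** Fix $y$ with $C(1+A^2)\le y\le J$, and put $M=\lfloor e^{y/2}/3\rfloor\le N$. Call $i$ *useful* if
$$\varrho_i=\big(\langle\gamma,w_i\rangle^2+\langle\gamma',w_i\rangle^2\big)^{1/2}\in[A+1,M].$$
For uniform $\phi$, the variable $\langle\gamma_\phi,w_i\rangle$ has density at least $1/(\pi\varrho_i)$ on $[-\varrho_i,\varrho_i]$. Each useful index therefore contributes at least $2/(\pi MN)$ to $\overline Y$.

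Form $\lfloor N/M\rfloor\ge N/(2M)$ disjoint groups of $M$ indices. By (F5), a given group has no useful index with probability at most $M^{-c}+Me^{-M^2/2}\le Ce^{-cy}$. By Markov's inequality, with probability at least $1-Ce^{-cy}$, at least half of the groups contain a useful index. In that case $\overline Y\ge1/(2\pi M^2)\ge e^{-y}$.

Thus $\mathbb P(\ell(\overline Y)>y)\le Ce^{-cy}$ for $y$ in this range. Since $\ell\le J$, integration gives $\mathbb E\ell(\overline Y)\le C(1+A^2)$. Now apply (8). ∎

*Proof of Theorem A.4.* We may assume $x\ge4(m+A^2)$, since otherwise the bound is trivial. Put $J=x/4$ and $t=(e^x/N)^{1/m}\le1$.

Round the coordinates of each $a_i$ toward zero. The number of integer vectors of norm at most $A$ is at most $e^{A^2}(\sum_{z\in\mathbb Z}e^{-z^2})^m\le e^{A^2+m}\le e^J$. So some $N_0\ge Ne^{-J}$ indices have the same rounding. For these indices, $|a_{il}|\le A_l$ with $\sum_lA_l^2\le2(A^2+m)$. Moreover, $N_0t^m\ge e^{3J}$.

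Reveal the rows $\gamma_1,\dots,\gamma_m$ of $\Gamma$ in order. At step $l$, retain the indices with $|a_{il}+\langle\gamma_l,w_i\rangle|\le t$, and let $N_l$ be their number. Define
$$X_l=\ell\Big(\frac{N_l}{tN_{l-1}}\Big)\quad\text{if }X_1+\dots+X_{l-1}<J,\qquad X_l=0\quad\text{otherwise}.$$
In the first case no earlier truncation was active, so $tN_{l-1}\ge N_0t^le^{-J}\ge e^{2J}$. Lemma A.5, applied conditionally on the earlier rows, gives $\mathbb EX_l\le C(1+A_l^2)$.

By Markov's inequality, $\sum_lX_l<J$ except with probability $C(m+A^2)/x$. On that event, $N_m\ge N_0t^me^{-J}>0$. ∎

### A.4 Comparing families of subsets

Let $\mathcal B$ be a family of subsets determined by the source data. By (F2),
$$\mathbb P\Big(\min_{S\in\mathcal B}L_S\le t\ \Big|\ \text{source}\Big)\le\sum_{S\in\mathcal B}\big(t\sqrt{e/R_S}\big)^m.\tag{9}$$

For the rest of this subsection, assume $\kappa,\tau<\infty$. Then $m=o(n)$. Since $D/n=O(n/m)$, we also have $m\log(D/n)=o(n)$. By (5), $R_S\ge c(j_S+1/n)/D$. So for $t=e^{-In/m}$ and fixed $\eta>0$, a summand in (9) is at most
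$$\begin{cases}e^{-In+o(n)}&\text{if }j_S\ge\eta n\text{ or }R_S\ge\eta,\\ e^{-(I-\tau)n+o(n)}&\text{for every }S.\end{cases}\tag{10}$$

We also need to count nearly clean subsets. W.h.p. there are $n/2+o(n)$ clean examples. Let $C_\alpha$ be the Lipschitz constant of $x\mapsto\frac12\operatorname{Ent}(2x)$ on $[\alpha/2,\alpha]$. For $j\le\alpha n/2$, the logarithm of the number of clean $(k-j)$-subsets is within $C_\alpha j+o(n)$ of $I_{\rm cl}n$. Hence, for $\eta\le\alpha/2$,
$$\#\{S:|S|=k,\ j_S\le\eta n\}\le e^{(I_{\rm cl}+\psi(\eta))n+o(n)},\qquad\psi(\eta)=C_\alpha\eta+\operatorname{Ent}(\eta).\tag{11}$$

In the other direction, a large family contains a subset with very small target error.

**Lemma A.6 (The best member of a family).** *Assume $\kappa,\tau<\infty$. Let $\mathcal F$ be a random family of $k$-subsets, and suppose*
$$Vu_S+H'\nu_S=a_S+\Lambda\Gamma\nu_S,$$
*where $\Lambda$ is $m\times m$ with singular values in $[\frac12,1]$, and $\Gamma$ is standard Gaussian and independent of $(G,H,\mathcal F,\Lambda,(a_S))$. Suppose that, for constants $I,K>0$, w.h.p. $|\mathcal F|\ge e^{In-o(n)}$ and, uniformly over $S\in\mathcal F$,*
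$$\|\rho_S\|\le K\sqrt n\|u_S\|,\qquad\|a_S\|^2\le o(n)\|\nu_S\|^2.$$
*Then for every $I'\in(0,I)$, w.h.p.*
$$\min_{S\in\mathcal F}L_S\le e^{-I'n/m}\max_{S\in\mathcal F}\|\nu_S\|.$$
*If $\kappa=0$, the condition on $a_S$ holds automatically with $a_S=Vu_S$, $\Lambda$ the identity, and $\Gamma=H'$.*

*Proof.* Choose $\eta<1/2$ with $2\operatorname{Ent}(\eta)<(I-I')/3$. For each $S$, at most $e^{2\operatorname{Ent}(\eta)n}$ of the $k$-subsets $S'$ satisfy $|S'\setminus S|<\eta n$. Greedy selection gives a subfamily of size $N\ge e^{(I+I')n/2}$ whose members pairwise satisfy $|S'\setminus S|\ge\eta n$.

By Lemma A.3, the vectors $\nu_S/\|\nu_S\|$ of this subfamily are separated. Apply Theorem A.4 conditionally, with offsets $\Lambda^{-1}a_S/\|\nu_S\|$ and $x=\log N-I'n\ge(I-I')n/2$. The failure probability is $O((m+o(n))/n)=o(1)$.

For the last claim, (5) gives $\|Vu_S\|^2/\|\nu_S\|^2\le C\|V\|^2D/n=O_P(mD/n)$. This is $o_P(n)$ when $\kappa=0$. ∎

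### A.5 Correcting label bias

**Theorem A.7 (Bias correction).** *We have $\mathcal R_{\rm DW}\to0$ under each of the following conditions:*

1. $\kappa=\infty$;
2. $\tau>I_{\rm all}$;
3. $\kappa=0$ *and* $\tau>\tau_*$.

*Proof.* By uniform integrability, it suffices to prove $R_{\widehat S}\to0$ in probability. W.h.p. a clean $k$-subset exists. Let $S_0$ be one, chosen from the source data. Lemma A.1 gives
$$L_{\widehat S}\le L_{S_0}=O_P(1/n).\tag{12}$$

*Case 1.* Since $m\le D$, we have $D/n\to\infty$. Given the source data, $H'\nu_S\sim\mathcal N(0,\|\nu_S\|^2I_m)$, and w.h.p. $\|\nu_S\|^2\le Cn/D$ for all $S$. Gaussian concentration and a union bound over at most $2^n$ subsets give
$$\max_S\|H'\nu_S\|^2=O_P\big(n(m+n)/D\big).$$
Also $\sigma_{\min}(V)\|u_{\widehat S}\|\le\sqrt m\,L_{\widehat S}+\|H'\nu_{\widehat S}\|$. By (F1) and (12),
$$R_{\widehat S}=O_P\Big(\frac1{n^2}+\frac nD+\frac{n^2}{mD}\Big)=o_P(1).$$

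*Case 2.* Fix $\eta>0$. Apply (9) to $\{S:R_S\ge\eta\}$ with $t=(\log n)/n$. The resulting bound is $\exp\{I_{\rm all}n-(1-o(1))m\log n\}$, which tends to zero. By (12), w.h.p. $\widehat S$ is not in this family.

*Case 3.* By Case 2, we may assume $\tau<\infty$. Choose $I$ with $I_{\rm all}<I<I_{\rm cl}+\tau$. By Lemma A.1, the family of clean subsets satisfies Lemma A.6 with exponent $I_{\rm cl}$, and its members have $\|\nu_S\|\le C/n$. Since $(C/n)^m=e^{-\tau n+o(n)}$, w.h.p. $L_{\widehat S}\le e^{-In/m}$.

There are at most $e^{I_{\rm all}n}$ subsets. By (9) and (10), w.h.p. none with $R_S\ge\eta$ has target error this small. ∎

### A.6 Overfitting the target set

**Theorem A.8 (No correction below the thresholds).** *If $\kappa=0$ and $\tau<\tau_*$, then, in probability and in $L^1$,*
$$R_{\widehat S}-b^2-\frac{\sigma^2k}{D-k}\to0,\qquad \frac{j_{\widehat S}}k\to\frac12.$$

*Proof.* Fix $0<\epsilon<b/2$, and call a $k$-subset *typical* if it satisfies (6). By Lemma A.2 and Markov's inequality, there is $c_0>0$ such that w.h.p. at most $e^{(I_{\rm all}-c_0)n}$ subsets are atypical. Since $\tau<\tau_*$, we can choose $\eta>0$ and $I$ with
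$$\max\{I_{\rm all}-c_0,\ I_{\rm cl}+\psi(\eta)+\tau\}<I<I_{\rm all}.$$

Typical subsets have $\|u_S\|\ge b/2$. By (5), they satisfy $\|\rho_S\|\le K\sqrt n\|u_S\|$ for a constant $K$, and $\|\nu_S\|\le C$. Lemma A.6 applies with exponent $I_{\rm all}$. Since $C^m=e^{o(n)}$, w.h.p. $L_{\widehat S}\le e^{-In/m}$.

Now apply (9) to the atypical subsets, split according to whether $j_S\ge\eta n$. By (10) and (11), the conditional probability that one of them attains this error is w.h.p. at most
$$e^{(I_{\rm all}-c_0-I)n+o(n)}+e^{(I_{\rm cl}+\psi(\eta)+\tau-I)n+o(n)}=o(1).$$
Thus $\widehat S$ is typical w.h.p. Since $\epsilon$ was arbitrary, convergence in probability follows. Uniform integrability gives convergence in $L^1$. ∎

### A.7 Partial correction in the critical window

**Theorem A.9 (Critical window).** *For every $\epsilon\in(0,1)$ there are $c,C>0$, depending only on $\epsilon,\alpha,\lambda,\delta$, with the following property. If $0<\kappa<\infty$ and $\tau\le c/\sqrt{\kappa+2}$, then for all large $n$, with probability at least $1-\epsilon$,*
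$$\frac{c}{(\kappa+2)^2\log^4(\kappa+2)}\le R_{\widehat S}\le\frac{C\log^2(\kappa+2)}{(\kappa+2)^2}.$$

For the lower bound, we build a family that is exponentially larger than the clean family and whose nuisance predictions cancel its bias on the target set.

*Proof.* Constants in this proof do not depend on $\kappa$ unless marked.

**Step 1: two uniform estimates.** Since $m=o(n)$ and $\kappa>0$, we have $D/n\to\infty$. By (F1), the matrix $W=HH^\top/D$ is $o_P(1)$ from the identity in operator norm. The same holds uniformly for the $W_S$.

Let $\gamma\sim\mathcal N(0,I_D)$ be independent of $(G,H,V)$. Then $\xi=W^{-1/2}H\gamma/\sqrt D$ is standard Gaussian in $\mathbb R^n$ and independent of $(G,H,V)$. Using $\nu_S=H_S^\top W_S^{-1}\rho_S/D$ and $\|\rho_S\|\le C\sqrt n$, we get, uniformly in $S$,
$$\langle\gamma,\nu_S\rangle=\sqrt{m/\kappa}\,\big(\xi_S^\top\rho_S/n+o_P(1)\big).\tag{13}$$

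By (2) and (5), $G_S^\top\rho_S=o_P(n)$ uniformly in $S$. Its second coordinate gives
$$\delta\sum_{i\in S,\ r_i\ne0}|g_{i2}|\le4n\|u_S\|+o_P(n).$$
By the Glivenko–Cantelli theorem, uniformly in $x\ge0$, at most $nx+o_P(n)$ indices have $|g_{i2}|\le x$. Taking $x=j_S/(2n)$ shows that the sum is at least $j_S^2/(4n)-o_P(n)$. Hence, uniformly in $S$,
$$(j_S/n)^2\le C\|u_S\|+o_P(1).\tag{14}$$

**Step 2: a large family.** Choose $B\ge1$ so that $\|V\|\le B\sqrt m$ with probability at least $1-\epsilon/3$. In Steps 2 and 3 we condition on such a $V$ of rank two, and all estimates are uniform in $V$. Put
$$q=\frac{Ve_2}{\|Ve_2\|},\qquad\omega=\frac{\|Ve_2\|}{\sqrt m}\le B.$$
Comparing covariances shows that we may realize $H'$ as
$$H'=2^{-1/2}q\gamma^\top+\Lambda\Gamma,\qquad\Lambda=I_m-(1-2^{-1/2})qq^\top,$$
where $\gamma$ and $\Gamma$ are standard Gaussian and independent of each other and of $(G,H,V)$. This is the representation in Lemma A.6, with
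$$a_S=Vu_S+2^{-1/2}q\langle\gamma,\nu_S\rangle.$$
Let $\xi$ be associated with $\gamma$ as in Step 1. Define
$$s=\frac{\alpha}{4B\sqrt{\kappa+2}},\qquad p=s\cdot\min\Big\{\frac\alpha2,\frac{e^{-C_\alpha-1}}{10}\Big\}.$$
For standard normal $Z$, let $s_l=\mathbb E[|Z|^l\mid|Z|\le s]$. Set
$$\alpha'=\alpha-p+ps_2,\qquad u^\circ=\frac{\delta ps_1}{\alpha'},\qquad\mu=\frac{\sqrt{2\kappa}\,\omega s_1}{\alpha'-ps_1^2}.$$
Since $\alpha'-ps_1^2\ge\alpha/2$ and $s_1\le s$, we have $0<\mu\le2^{-1/2}<\sqrt{2/\pi}$. So there is $z_0>0$ with $\mathbb E[Z\mid Z\le z_0]=-\mu$. Consider the pool
$$\mathcal P=\{i:r_i\ne0,\ |g_{i2}|\le s,\ r_i\xi_i\le z_0\}.$$
Each index belongs to $\mathcal P$ independently, with probability at least $s\varphi(1)/2>0.12s$. Thus $|\mathcal P|\ge sn/10$ w.h.p.

Consider the subsets made of $\lfloor pn\rfloor$ indices from $\mathcal P$ and $k-\lfloor pn\rfloor$ clean indices. The logarithm of their number is w.h.p. at least
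$$n\Big(p\log\frac s{10p}+I_{\rm cl}-C_\alpha p\Big)-o(n)\ge(I_{\rm cl}+p)n-o(n).$$

**Step 3: cancellation and the lower bound.** Condition on $\mathcal P$ and on the set of clean indices. The triples $(g_i,r_i,\xi_i)$ are then independent, with bounded fourth moments. Fix a subset of the form above. By Chebyshev's inequality, with probability $1-O(n^{-1/2})$, the following hold up to errors $O(n^{-1/4})$:
$$\frac{G_S^\top G_S}n=\operatorname{diag}(\alpha,\alpha'),\qquad\frac{G_S^\top r_S}n=ps_1e_2,\qquad\frac{\xi_S^\top r_S}n=-p\mu,\qquad\frac{G_S^\top\xi_S}n=-p\mu s_1e_2.$$
Let $\mathcal F$ consist of those subsets for which these estimates hold. By Markov's inequality, w.h.p. it contains at least half of the subsets counted in Step 2.

Uniformly over $\mathcal F$, equation (3) gives $u_S=u^\circ e_2+o_P(1)$. Then (13) gives
$$\frac{a_S}{\sqrt m}=q\Big[\omega u^\circ-\frac{p\mu(\delta-u^\circ s_1)}{\sqrt{2\kappa}}\Big]+o_P(1),$$
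with the error measured in Euclidean norm. The bracket is zero by the definition of $\mu$.

Since $u^\circ>0$ is constant, (5) gives $\|\rho_S\|\le K_\kappa\sqrt n\|u_S\|$ and $\|\nu_S\|^2\ge c_\kappa n/D$. Therefore $\|a_S\|^2/\|\nu_S\|^2=o_P(mD/n)=o_P(n)$. Lemma A.6 now shows that w.h.p.
$$L_{\widehat S}\le e^{-(I_{\rm cl}+3p/4)n/m}.\tag{15}$$
Without the conditioning on $V$, (15) has probability at least $1-\epsilon/3-o(1)$.

Take the constant in the hypothesis small enough that $\tau\le p/4$. Choose $\eta=cp/\log(e/p)$ so that $\psi(\eta)\le p/4$. By (9)–(11), w.h.p. no subset with $j_S\le\eta n$ attains the error in (15). Hence, with probability at least $1-\epsilon/3-o(1)$, we have $j_{\widehat S}>\eta n$ and, by (14), $R_{\widehat S}\ge c\eta^4$. This is the claimed lower bound.

**Step 4: the upper bound.** For bounded $\kappa$ it follows from (5), so assume $\kappa$ is large. With probability at least $1-\epsilon/3$, we have $\sigma_{\min}(V)\ge c\sqrt m$.

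Let the columns of $Q$ be an orthonormal basis of the column space of $V$. Apply (13) to the two rows of $Q^\top H'$, and collect the resulting vectors $\xi$ in an $n\times2$ standard Gaussian matrix $\Xi$. Projecting the target residual onto the columns of $Q$ and using (12) gives
$$\|u_{\widehat S}\|\le C\kappa^{-1/2}\|\Xi_{\widehat S}^\top\rho_{\widehat S}\|/n+o_P(1).$$
Put $x=2\sqrt{\log\kappa}$. By Cauchy–Schwarz, each row satisfies $\mathbb E[\|\Xi_i\|\mathbf 1\{\|\Xi_i\|>x\}]\le\sqrt2/\kappa$. So w.h.p., for every $S$,
$$\|\Xi_S^\top\rho_S\|/n\le C\big(xj_S/n+1/\kappa+\|u_S\|\big).$$
Combining these bounds with (14) yields
$$\|u_{\widehat S}\|\le C\kappa^{-1/2}\Big(\sqrt{\|u_{\widehat S}\|\log\kappa}+1/\kappa+\|u_{\widehat S}\|\Big)+o_P(1).$$
For large $\kappa$, this implies $\|u_{\widehat S}\|\le C(\log\kappa)/\kappa+o_P(1)$. Finally, w.h.p. $\|\nu_{\widehat S}\|^2\le Cn/D\to0$. ∎

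### A.8 Fine-tuning in finite dimension

**Theorem A.10 (Fine-tuning).** *Let $R$ be the risk of either fine-tuning baseline.*

1. *If $D/n\to\infty$ and $m/D\to0$, then*
$$R=b^2\|\lambda(V^\top V+\lambda I)^{-1}e_2\|^2+o_P(1).$$
*In particular, $\liminf\mathbb ER\ge b^2\lambda^2/(\lambda+m)^2$ for fixed $m$, and $R\to0$ in probability if $m\to\infty$.*
2. *If $D=O(n)$, then $\liminf\mathbb ER>0$.*

*Proof.* Let $S$ be the pretraining set. It is chosen independently of the data, so we may treat it as deterministic. Fine-tuning projects the error $(u_S,v_S)$ orthogonally onto the kernel of $[V,\sqrt{\lambda/D}\,H']$.

*Part 1.* Lemma A.2 gives $u_S\to be_2$ and $\|\nu_S\|\to0$ in probability. A projection does not increase the norm, so the final nuisance risk is at most $\lambda\|u_S\|^2/D+\|\nu_S\|^2=o_P(1)$.

Let $W'=H'H'^\top/D$ and $\widetilde V=W'^{-1/2}V$. The final signal error is
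$$(\widetilde V^\top\widetilde V+\lambda I)^{-1}\big(\lambda u_S-\widetilde V^\top W'^{-1/2}H'\nu_S\big).$$
By (F1), $\|W'-I\|=o_P(1)$. The term containing $\nu_S$ has norm $O_P(\|H'\nu_S\|/\sigma_{\min}(V))=O_P(\|\nu_S\|)$. This proves the formula for $R$.

By Cauchy–Schwarz, $\|\lambda(V^\top V+\lambda I)^{-1}e_2\|\ge\lambda/(\lambda+\|Ve_2\|^2)$. Fatou's lemma and Jensen's inequality then give the bound for fixed $m$. If $m\to\infty$, then $\sigma_{\min}(V)\to\infty$ in probability, so $R\to0$ in probability.

*Part 2.* Fine-tuning does not change the component of $\nu_S$ orthogonal to the rows of $H'$. Since $H'$ is independent of $\nu_S$ and $D-m\ge n-1$,
$$\mathbb ER\ge\Big(1-\frac mD\Big)\mathbb E\|\nu_S\|^2\ge\frac{n-1}D\,\mathbb E\|\nu_S\|^2.$$
W.h.p. $j_S\ge cn$. By (4), $\delta\sqrt{j_S}\le\|\rho_S\|+2\sqrt n\|u_S\|\le C\|\rho_S\|$. By (2), $\|\rho_S\|\le3\sqrt D\|\nu_S\|$. Hence $\mathbb ER\ge c(n/D)^2$ for large $n$. ∎

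**Deriving the informal statements.** Apply the theorems along subsequences on which $\kappa$ and $\tau$ exist.

If $n'=o(n/\log n)$, then $\tau=0$. Theorems A.7, A.8 and A.9 cover $\kappa=\infty$, $\kappa=0$ and $0<\kappa<\infty$, respectively. With Theorem A.10(1), this proves Informal Theorem 3.1.

If $d=o(n\log n)$ and $\tau<\infty$, then $\kappa=0$, so Theorems A.7(3) and A.8 apply. Theorem A.7(2) covers $\tau=\infty$. With Theorem A.10(2), this proves Informal Theorem 3.2.

Informal Theorem 3.3 follows from Theorems A.8 and A.10(1).

Finally, if $d\asymp n\log n$, then $\kappa\asymp\tau$. Dataweighting then fails for small $\tau$ by Theorems A.8 and A.9, and succeeds for $\tau>I_{\rm all}$ by Theorem A.7(2).
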